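# CO-ORDINATING ANY NUMBER OF STRATIFIED SIMPLE RANDOM SAMPLES: SIMULTANEOUS SELECTION KEEPS EVERY RESPONSE BURDEN WITHIN THREE OF ITS EXPECTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider any number of surveys, each with its own frame, strata and sample sizes, and each using simple random sampling without replacement (SRSWOR) independently in its strata. We prove that the samples can be selected simultaneously so that every design is preserved exactly and, with probability one, the number of times each unit is selected differs from its expectation by less than 3. No constant below 2 is possible. If all these expectations are below 1/64, no unit need be in more than two samples, and two is optimal. When a fixed sequence of surveys is revealed one survey at a time, no sure constant bound exists. For that case we give a design-preserving method under which the variance of each unit's burden is bounded by an absolute constant. Bounded variance is also attained for conditional Poisson designs.

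## RÉSUMÉ

Un nombre quelconque d'échantillons aléatoires simples stratifiés peuvent être tirés simultanément, en respectant exactement chaque plan, de sorte que le nombre de sélections de chaque unité s'écarte de son espérance de moins de 3. Aucune constante inférieure à 2 ne convient. Pour une suite fixée d'enquêtes révélées une à une, une méthode séquentielle respecte les plans et borne la variance du fardeau par une constante absolue.

## 1. INTRODUCTION

A statistical agency draws many samples from one business register. The designs fix the expected number of questionnaires that each business receives. Negative co-ordination tries to keep the actual number close to this expectation. The difficulty is to do so while "integrating" the surveys, that is, preserving the inclusion probabilities of all orders in each of them.

Mach, Reiss and Şchiopu-Kratina (2005) solved this problem for two SRSWOR surveys with a common stratification, by applying the Northwest Corner Rule to a transportation problem. They pointed out that their method for minimizing overlap has no straightforward extension to more surveys, and raised the case of surveys that impose different burdens. With many surveys and unrelated stratifications, a basic question arises. Must the unevenness of the burden grow with the number of surveys, or with the sample sizes?

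We show that it need not. For any collection of stratified SRSWOR designs known in advance, some integration keeps every burden within 3 of its expectation (Theorem 1). The proof gives a nearly linear time algorithm that attains this bound up to any prescribed tolerance. When all expected burdens are below 1/64, we obtain the optimal guarantee of at most two samples per unit (Theorem 2). When the surveys are revealed one at a time, the burden can still be given uniformly bounded variance (Theorem 3).

Earlier methods give up either the designs or a uniform guarantee. For Poisson sampling, permanent random numbers (PRNs) spread the burden as evenly as possible, but the sample sizes are random (see Brewer, Early and Joyce (1972)). Unbiased controlled rounding (Cox (1987); Doerr, Friedrich, Klein and Osbild (2006)) fixes the sample sizes and keeps deviations below 1, but preserves only first-order inclusion probabilities. Methods for stratified SRSWOR include microstrata (Rivière (2001); Nedyalkova, Pea and Tillé (2008)), co-ordination functions (Guggemos and Sautory (2012)) and rotating random numbers (Boonstra and Smeets (2026)). We know of no bound for these that is uniform over stratifications and numbers of surveys. Nedyalkova, Qualité and Tillé (2009) describe an antagonism between good rotation and control of the cross-sectional design. Theorem 1 shows that, for stratified SRSWOR, it costs only a constant.

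Discrepancy theory also supplies couplings with exactly prescribed marginals (Ercan (2026)). Their bounds are proportional to the Euclidean diameter of the vectors being coupled, which here is typically of the order of the square root of a sample size.

We use several known ideas. Rounding one binary digit at a time is classical (Lovász, Spencer and Vesztergombi (1986)), and Doerr et al. (2006) combine it with the pairing of consecutive entries. Their rounding tosses one coin per path or cycle, which makes choices within one survey dependent. We relink the paths and cycles into chains that meet each survey at most once. These chains were suggested by the "pedestrian" proof, attributed to Friedgut, of the theorem of Graham and Kleitman (1973) on increasing trails. Our sequential method is a stationary walk, in the spirit of Liu, Sah and Sawhney (2022) and Aden-Ali (2026). Exact designs lead us to require a product stationary law and a nonzero sign at every step.

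Section 2 formulates the problem and reduces it to strata of size two. Section 3 treats simultaneous selection. Section 4 treats sequential selection and unequal probabilities. Section 5 compares the results with PRN methods. Two lemmas are proved in the Appendix.

## 2. THE TRANSPORTATION PROBLEM FOR SEVERAL SURVEYS

Let U be a set of N units. A *programme* is a fixed sequence of k surveys. Survey t has a nonempty frame contained in U, a partition of this frame into strata, and a design $p_t$. Except in Remark 1 and Section 4.3, $p_t$ selects $n_h$ of the $N_h$ units of each stratum h by SRSWOR, independently across strata. No relation is assumed between the frames or strata of different surveys, so births, deaths and reclassifications are allowed.

An *integration* is a joint distribution Q of the samples $s_1,\dots,s_k$ that solves

(TP) $$Q\ge 0,\qquad \sum_{(s_1,\dots,s_k):\,s_t=s}Q(s_1,\dots,s_k)=p_t(s)\quad\text{for all } t \text{ and } s.$$

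The integrations form a compact polytope. Let $X_{ti}$ be the indicator of $i\in s_t$, and let $\pi_{ti}=E X_{ti}$. The *burden* of unit i is $B_i=\sum_t X_{ti}$. Its expectation $\mu_i$ is the same for all integrations. For an interval I of $\{1,\dots,k\}$, put

$$D_i(I)=\sum_{t\in I}(X_{ti}-\pi_{ti}).$$

We call I *initial* if it starts at 1. For the full interval, $D_i(I)=B_i-\mu_i$.

**Definition 1:** A *schedule* is a sequence $P_1,\dots,P_k$, where each $P_t$ is a set of disjoint pairs of units. A *signing* gives the value $\sigma_{ti}=1$ to one member of each pair of $P_t$, the value $-1$ to the other, and 0 to all unpaired units. A random signing is *fair* if, for each t separately, the choices in the pairs of $P_t$ are independent fair coin tosses. A *fair rule* produces a fair signing of any schedule. ■

Fairness does not restrict the dependence between different surveys.

**Selection Algorithm 1 (Selection by levels):** Fix a fair rule and integer depths $M_t\ge1$. Units outside a survey's frame have value 0 in that survey throughout.

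1. In each stratum of survey t, write $2^{M_t}n_h=qN_h+r$ with $0\le r<N_h$. Give r units chosen by SRSWOR the value $x_{ti}^{M_t}=(q+1)2^{-M_t}$, and give the others the value $q2^{-M_t}$.
2. For $m=\max_t M_t,\dots,1$, carry out level m:
   - In each stratum of each survey with $M_t\ge m$, pair off uniformly at random the units for which $2^m x^m_{ti}$ is odd.
   - Apply the fair rule to the resulting schedule, obtaining $\sigma^m$.
   - For these surveys, set $x_{ti}^{m-1}=x_{ti}^m+2^{-m}\sigma^m_{ti}$.
3. Output $X_{ti}=x^0_{ti}$.

Each initial draw, each pairing and each application of the rule uses fresh randomness. ■

**Proposition 1:** Selection Algorithm 1 produces an integration. Moreover,

$$X_{ti}-\pi_{ti}=\eta_{ti}+\sum_{m\ge1}2^{-m}\sigma^m_{ti},\tag{1}$$

where $|\eta_{ti}|\le2^{-M_t}$, and $\eta_{1i},\dots,\eta_{ki}$ are independent with mean zero.

**Proof:** At level m, the values $2^m x^m_{ti}$ in a stratum are integers in $[0,2^m]$ with the even sum $2^m n_h$. Hence the odd ones can be paired off. The update makes every value even and preserves the range and the sum. By induction, the output has exactly $n_h$ ones in each stratum.

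Fix t. By fairness, given everything that precedes the signing at level m, the signs in the pairs of survey t are independent fair tosses. Thus the vectors $x_t^{M_t},\dots,x_t^0$ form a Markov chain whose law does not depend on the other surveys. Its initial law and its transitions are products over the strata, and they are invariant under permutations within strata. Each $x_t^m$ is therefore independent across strata and exchangeable within them. For $m=0$, this says that the design is $p_t$.

Formula (1) holds with $\eta_{ti}=x^{M_t}_{ti}-\pi_{ti}$. ■

## 3. SIMULTANEOUS SELECTION

### 3.1 Signing by Chains

Suppose that each pair of each $P_t$ is given a direction, so that it becomes an *arc* with *date* t. A *linking* matches, at each unit, some incoming arcs one-to-one with outgoing arcs of strictly later date. Following the links partitions the arcs into *chains*, along which the dates increase strictly.

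Give the chains independent fair signs. For an arc from j to i with date t, on a chain with sign ξ, set $\sigma_{ti}=\xi$ and $\sigma_{tj}=-\xi$. Arcs with the same date lie on different chains, so this signing is fair.

Fix a unit i and an interval I. Call an arc at i with date in I *loose* if it is not linked at i to another arc with date in I. Linked arcs cancel in $\sum_{t\in I}\sigma_{ti}$, so only loose arcs contribute.

The arcs of a chain that are dated in I are consecutive. Hence a chain has at most one loose incoming arc, contributing ξ, and at most one loose outgoing arc, contributing −ξ. If there are ℓ loose arcs, then $\sum_{t\in I}\sigma_{ti}$ is therefore a sum of at most ℓ independent fair signs.

**Lemma 1:** Every schedule can be directed and linked, in linear time, so that each unit has at most four loose arcs for any interval, and at most three for an initial interval.

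**Proof:** For each unit, list the dates at which it is paired, in increasing order. Group them into consecutive *couples*, the last of which may contain a single date.

Form a multigraph whose vertices are the couples of all the units. A pair $\{i,j\}\in P_t$ joins the couple of i containing t to the couple of j containing t. All degrees are at most 2, so the components are paths and cycles. Direct each component consistently. Every complete couple then has one incoming and one outgoing arc.

At each unit, link the incoming arc of the r-th couple to the outgoing arc of the (r+1)-st couple, whenever both exist. The second date is strictly later than the first, so this is a linking.

Let $a,\dots,b$ be the indices of the couples of i that meet I. Those strictly between a and b are complete and lie in I. An outgoing arc in couple r, with $a+2\le r\le b$, is therefore linked within I. The same holds for an incoming arc in couple r with $a\le r\le b-2$. Thus only the outgoing arcs of couples $a,a+1$ and the incoming arcs of couples $b-1,b$ can be loose.

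If I is initial, then $a=1$. When $b>1$, the first couple is complete and lies in I, so the outgoing arc of the second couple is not loose. When $b=1$, there are at most two arcs. ■

We call the resulting fair rule the *chain rule*.

**Example 1:** Take four units a, b, c, d and six surveys, each selecting one unit from each of two strata. The strata are ab and cd in surveys 1 and 4, ac and bd in surveys 2 and 5, and ad and bc in surveys 3 and 6. Depth 1 suffices. Table 1 shows chains obtained from Lemma 1.

Table 1. Chains, with dates in parentheses

| Sign | First arc | Second arc | Third arc |
|---|---|---|---|
| $\xi_1$ | a→b (1) | b→a (4) | a→c (5) |
| $\xi_2$ | b→d (2) | d→c (4) | c→b (6) |
| $\xi_3$ | c→a (2) | a→d (3) | d→a (6) |
| $\xi_4$ | d→c (1) | c→b (3) | b→d (5) |

A chain with sign 1 selects the heads of its arcs, and a chain with sign −1 selects the tails. The two strata of each survey use different coins. The burdens are $B_b=B_d=3$ and $B_a=6-B_c=3+(\xi_3-\xi_1)/2$. Under independent selection, each burden would range from 0 to 6. ■

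### 3.2 A Bound for Any Number of Surveys

**Theorem 1:** Every programme of stratified SRSWOR surveys has an integration with the following properties for all units i.

(a) For every initial interval I, $|D_i(I)|<3$ with probability one and $\operatorname{Var}D_i(I)\le1$. In particular, $|B_i-\mu_i|<3$.

(b) For every interval I, $|D_i(I)|<4$ with probability one and $\operatorname{Var}D_i(I)\le4/3$.

For $0<\varepsilon\le1/2$, an integration satisfying these bounds with ε added can be drawn in $O(L\log(k/\varepsilon))$ operations, where L is the sum of the frame sizes.

**Proof:** Run Selection Algorithm 1 with the chain rule and the common depth $M=\lceil\log_2(k/\varepsilon)\rceil$. Each level takes $O(L)$ operations, and the output is an integration by Proposition 1.

Fix i and I. Let $\kappa=3$ if I is initial and $\kappa=4$ otherwise. By (1),

$$D_i(I)=\eta+\sum_{m=1}^M2^{-m}d_m,\qquad d_m=\sum_{t\in I}\sigma^m_{ti},$$

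where $|\eta|\le\varepsilon$ and $\operatorname{Var}\eta\le\varepsilon$. Given everything that precedes the coin tosses at level m, $d_m$ is a sum of at most κ independent fair signs. The terms are therefore uncorrelated, and

$$|D_i(I)|\le\varepsilon+\kappa,\qquad \operatorname{Var}D_i(I)\le\varepsilon+\kappa\sum_{m\ge1}4^{-m}=\varepsilon+\kappa/3.$$

This proves the last assertion.

If $D_i(I)\ge\kappa$, then $\sum_{m\le M}2^{-m}(\kappa-d_m)\le\varepsilon$. Each $\kappa-d_m$ is a nonnegative integer, so $d_m=\kappa$ at every level with $2^{-m}>\varepsilon$. At each such level this has conditional probability at most 1/2. The number of these levels tends to infinity as $\varepsilon\to0$. The same argument applies to $-D_i(I)$, so $P(|D_i(I)|\ge\kappa)\to0$.

Any limit point of these integrations in the compact polytope (TP) now satisfies (a) and (b). ■

**Example 2:** Survey 1 selects one unit from a set A of $a\ge2$ units. Survey 2 selects a units from a set of $a^2$ units containing A. With positive probability $s_2=A$, and then some unit has burden 2, although its expected burden is $2/a$. This holds for every integration. Hence the constant 3 in Theorem 1 cannot be replaced by any number below 2. ■

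**Remark 1:** Some restriction on the designs is necessary. Take the $k=N-1$ nonconstant rows of a normalized Hadamard matrix. Let survey t select the positive or the negative half of row t, each with probability 1/2. Orthogonality gives $\sum_i(B_i-\mu_i)^2=Nk/4$ at every outcome. Some deviation is therefore at least $\sqrt k/2$. ■

### 3.3 The Optimal Guarantee for Light Burdens

Example 2 shows that double selections cannot always be prevented, however small the expected burdens are. Triple selections can be.

**Theorem 2:** If a programme of stratified SRSWOR surveys has $\mu_i<1/64$ for all i, then it has an integration in which no unit belongs to more than two samples.

**Proof:** *Reduction.* Run Selection Algorithm 1 with the chain rule and a large common depth M, but stop at $x^6$. The integers $a_{ti}=64x^6_{ti}$ satisfy

$$\sum_t a_{ti}\le64\mu_i+64k2^{-M}+3<4.$$

Survey t will select only units with $a_{ti}\ge1$. Call i *single* in survey t if $a_{ti}=1$, and *critical* if it is single in three surveys. Only critical units can be selected three times.

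*Blocks.* In each stratum, list the singles in a uniformly random order, followed by the other units in a uniformly random order. Write each unit $a_{ti}$ times in succession, so that the list has length $64n_h$. Cut off as many initial *blocks* of 64 singles as possible. The remainder, if any, forms one last block.

Each block has 64 *options*, given by the residue classes of its positions modulo 64. The options of a block have equal size. Each consists of distinct units, at most one of which is single. Each single lies in exactly one option.

Choosing one option per block, independently and uniformly, selects $n_h$ units in each stratum. This procedure treats the units of a stratum symmetrically and the strata independently. By the proof of Proposition 1, it yields $p_t$. We now condition on all the blocks. It suffices to choose the options independently and uniformly *within each survey*, without selecting any critical unit three times.

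*Owners.* A critical unit lies in three blocks, and a block contains at most 64 critical units. Any r critical units therefore meet at least $3r/64\ge r/32$ blocks. By Hall's theorem, we can make one of the three blocks the *owner* of each critical unit, so that no block owns more than 32.

Call an option *risky* if it contains a unit owned by its block. Split the options of each block into 32 *shortlists* of two, each with at most one risky option. Draw one shortlist per block, independently and uniformly.

*Final choice.* For a critical unit i, let $A_i$ be the event that i appears on the drawn shortlists of both blocks that do not own it. Then $P(A_i)=2^{-10}$.

Fix t, and consider these events for the units owned by blocks of survey t. Each event depends on two shortlists of other surveys. Each such shortlist is involved in at most 64 of the events, and at most two of those can occur together. Lemma A.1 in the Appendix then provides independent fair bits $Z_i\ge\mathbf 1_{A_i}$. They are built from the shortlists of the other surveys and fresh randomness, so they are independent of the shortlists of survey t.

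If a drawn shortlist of survey t has a risky option, containing the owned unit i, choose that option when $Z_i=0$ and the other option when $Z_i=1$. In all other shortlists, toss a fresh coin. The options of survey t are then independent and uniform.

Do this for every t. A critical unit selected by both blocks that do not own it has $Z_i=1$, so its owner does not select it. ■

### 3.4 Applications

**Application 1 (Surveys with different burdens):** Suppose that survey t imposes a burden $w_t>0$ on each respondent. Number the surveys so that $w_1\ge\dots\ge w_k$, and put $w_{k+1}=0$. Theorem 1(a) gives

$$\Big|\sum_t w_t(X_{ti}-\pi_{ti})\Big|=\Big|\sum_t(w_t-w_{t+1})D_i(\{1,\dots,t\})\Big|<3w_1.\qquad\blacksquare$$

**Application 2 (Minimizing the expected overlap):** For any integration,

$$E\sum_{t<u}|s_t\cap s_u|=\frac12\sum_i\big(\operatorname{Var}B_i+\mu_i^2-\mu_i\big).$$

The integration of Theorem 1 therefore comes within $N/2$ of the minimum of this objective function over (TP), whatever the number of surveys. ■

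## 4. SEQUENTIAL SELECTION AND UNEQUAL PROBABILITIES

### 4.1 A Bound That Is Uniform in Time

A method is *sequential* if it draws $s_t$ without knowing the later surveys. The programme is still fixed, so it does not depend on the samples drawn.

Call a fair rule *online* if it signs $P_t$ without seeing the later pairs. With an online rule, Selection Algorithm 1 can be executed survey by survey, keeping a separate copy of the rule for each level. This change of order does not affect the output. We use the depths $M_t=\lceil2\log_2(t+1)\rceil$, for which $\sum_t2^{-M_t}<1$.

We now allow fixed weights $w_{ti}\in[0,1]$, revealed with survey t, that depend on both the survey and the unit. Put $D^w_i(I)=\sum_{t\in I}w_{ti}(X_{ti}-\pi_{ti})$.

**Lemma 2:** For each $0<\beta<1$ there are constants $C,\delta>0$ and a positive, even probability density $\varphi(y)\le Ce^{-\delta|y|^\beta}$ on $\mathbb R$ with the following property. Write $\Phi(y)=\varphi(y_1)\varphi(y_2)$ for $y\in\mathbb R^2$. For each $v\in[-1,1]^2$ there is a measurable function $F_v\ge0$ such that

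$$F_v(y)+F_v(y-v)=\Phi(y)\quad\text{for all } y\in\mathbb R^2.\tag{2}$$

The proof is in the Appendix.

**Selection Algorithm 2 (Sequential selection):** Use Selection Algorithm 1 with the following online rule at each level. Every unit holds a number $Y_i$, initially drawn independently from φ. For a pair $\{i,j\}\in P_t$, put $y=(Y_i,Y_j)$ and $v=(w_{ti},-w_{tj})$.

- With probability $F_v(y)/\Phi(y)$, set $\sigma_{ti}=1$ and replace y by $y+v$.
- Otherwise, set $\sigma_{ti}=-1$ and replace y by $y-v$.

Each pair uses fresh randomness. ■

**Theorem 3:** Fix $0<\beta<1$. For every programme of stratified SRSWOR surveys, Selection Algorithm 2 is sequential and produces an integration. For all i, I and $r\ge0$,

$$P(|D^w_i(I)|>r)\le C\exp(-cr^\beta),$$

where $C,c>0$ depend only on β. In particular, taking $\beta=1/2$ bounds $\operatorname{Var}D^w_i(I)$ by an absolute constant.

**Proof:** Fix a level and condition on its schedule. The schedule is independent of the randomness used by the rule at that level.

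Suppose that the $Y_i$ are independent with density φ just before survey t. Integrating (2) gives $\int F_v=1/2$, so each sign is a fair toss. The probability of the move $-v$ from y is $F_v(y-v)/\Phi(y)$. Hence the density of the updated pair at z is $F_v(z-v)+F_v(z)=\Phi(z)$.

The pairs are disjoint. Their signs are therefore independent, and the updated numbers are again independent with density φ. By induction the rule is fair, and Proposition 1 applies.

Let $Y^m$ and $\tilde Y^m$ be the numbers held by unit i at level m just before and just after I. Then $\sum_{t\in I}w_{ti}\sigma^m_{ti}=\tilde Y^m-Y^m$, and (1) gives

$$|D_i^w(I)|\le1+\sum_m2^{-m}\big(|Y^m|+|\tilde Y^m|\big).$$

All these numbers have density φ, and $\sum_m m2^{-m}=2$. For $r\ge1$ it follows that

$$P(|D_i^w(I)|>1+r)\le2\sum_{m\ge1}\int_{|y|>mr/4}\varphi(y)\,dy\le C\exp(-cr^\beta).$$

Adjusting the constants completes the proof. ■

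### 4.2 The Largest Deviation

Put $D^*=\max_{i,t}|D_i(\{1,\dots,t\})|$. Its optimal worst-case order under sequential selection follows from our chains and two known results on the online carpool problem.

Lei (2026, Theorem 1.2) gives a randomized online algorithm for directing a fixed sequence of T edges on a known vertex set. For every integer $R\ge300$, the probability that the indegree and outdegree of some vertex ever differ by R or more is at most $12T\exp(-(R/40)^3)$. The lower bound below is the argument of Ajtai et al. (1998).

**Theorem 4:** (a) If U is known in advance, there is a sequential method that integrates every programme of stratified SRSWOR surveys and satisfies, for all integers $R\ge300$,

$$P(D^*>6R+1)\le12Nk\exp(-(R/40)^3).$$

(b) For every sequential method and every integer $r\ge1$, some such programme has $\log(Nk)=O(r^3)$ and $P(D^*\ge r)>1/2$.

Thus the optimal worst-case order of $D^*$ is $(\log Nk)^{1/3}$.

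**Proof:** (a) At each level, direct the pairs by an independent copy of Lei's algorithm. Link each outgoing arc to an earlier unlinked incoming arc at the same unit, if there is one. Otherwise start a new chain. Signing by chains is then a fair online rule.

Suppose that all degree differences at level m stay below mR in absolute value. The number of chains started at a unit equals the largest excess of its outdegree over its indegree so far, and so is below mR. The number of incoming arcs not yet linked is then below 2mR. Hence an initial interval has fewer than 3mR loose arcs.

If this holds at all levels, (1) gives $D^*\le1+6R$. Each level has at most $Nk/2$ arcs, so the probability of failure is at most $6Nk\sum_m\exp(-(mR/40)^3)$. This is within the stated bound.

(b) Take 4r units, and surveys that each select one of two of them. While all deviations are below r in absolute value, they take at most $4r-1$ values, so two units have equal deviations. Surveying these two raises the sum of squared deviations by 1/2, whatever the outcome. This strategy forces a deviation of r within $T=8r^3$ surveys.

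To make the programme independent of the samples, run the strategy against outcomes guessed by fair coins. All guesses are right with probability at least $2^{-T}$. Repeating this on $2^T$ disjoint sets of units succeeds with probability at least $1-e^{-1}$. Some fixed value of the coins does at least as well. ■

### 4.3 Conditional Poisson Designs

A stratified *conditional Poisson* design selects, independently in each stratum, a set s of size $n_h$ with probability proportional to $\prod_{i\in s}\lambda_{ti}$, where $\lambda_{ti}>0$. The symmetry used in Proposition 1 is no longer available. We instead merge samples two at a time, as in swap rounding (Chekuri, Vondrák and Zenklusen (2010)).

**Theorem 5:** Consider any programme of stratified conditional Poisson surveys.

(a) Some integration satisfies $\operatorname{Var}D_i(I)\le2$ and $P(|D_i(I)|>2J+5)\le2\exp(-2^J)$ for all i, I and integers $J\ge0$.

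(b) A sequential method produces an integration in which $\operatorname{Var}D_i^w(I)$ is bounded by an absolute constant.

**Proof:** Let s and s′ be independent samples from $p_t$. To *merge* them, keep $s\cap s'$, pair off the symmetric difference uniformly at random within strata, and select one unit of each pair by independent fair tosses.

The product $p_t(s)p_t(s')$ depends only on $s\cap s'$ and $s\cup s'$. Given these sets, s therefore contains a uniformly random half of the symmetric difference in each stratum, independently across strata. So does the merged sample, which consequently has law $p_t$. Its indicator vector is $(X+X'+\sigma)/2$, where σ is the signing of the pairs.

For survey t, place independent samples from $p_t$ at the $2^{M_t}$ nodes of depth $M_t$ in a binary tree, and merge upwards to the root. At each node z, the pairs of all the surveys form a schedule. Sign it with an independent copy of a fair rule. As in Proposition 1, each survey evolves as it would in isolation, so the samples at the root form an integration. Writing $|z|$ for the depth of z, we have

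$$D_i^w(I)=\eta+\sum_z2^{-|z|-1}d_z,\qquad d_z=\sum_{t\in I}w_{ti}\sigma^z_{ti}.$$

Here η is the deviation of the leaf averages, so $\operatorname{Var}\eta\le\sum_t2^{-M_t}$. With the nodes ordered by decreasing depth, the $d_z$ are martingale differences. Also $\sum_z4^{-|z|-1}\le1/2$.

For (b), use the rule and depths of Selection Algorithm 2 with $\beta=1/2$. Then $Ed_z^2\le4\int y^2\varphi(y)\,dy$, and the bound follows.

For (a), use the chain rule, unit weights and a common depth M. Then $|d_z|\le4$ and $Ed_z^2\le4$, so the variance is at most $2+k2^{-M}$. The nodes of depth below J contribute at most 2J in absolute value. The squared bounds on the remaining increments sum to at most $8\cdot2^{-J}$. By Azuma's inequality, their total exceeds 4 in absolute value with probability at most $2\exp(-2^J)$. Finally, $P(|\eta|>1)\to0$ as $M\to\infty$, and we take a limit point in (TP). ■

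## 5. COMPARISON WITH OTHER METHODS

Many PRN methods have the following form. The units carry independent random elements $\omega_i$. Survey t computes numbers $R_{ti}=g_{ti}(\omega_i)$, each uniform on [0, 1], and selects the $n_h$ units with the smallest numbers in each stratum. The functions $g_{ti}$ are nonrandom, but may depend on the whole programme. This class includes PRN selection with any fixed origins and directions, and any nonrandom choice of co-ordination functions.

For N even, consider the *round-robin programme*. It has $k=N-1$ surveys with $N_h=2$ and $n_h=1$, and every two units form a stratum exactly once.

**Proposition 2:** On the round-robin programme, every method in this class has $\operatorname{Var}B_i\ge k/6$ for every unit.

**Proof:** Unit i has a different partner in each survey. Given $\omega_i$, its selections are therefore independent, with probabilities $1-R_{ti}$. Thus

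$$\operatorname{Var}B_i\ge E\operatorname{Var}(B_i\mid\omega_i)=\sum_tE[R_{ti}(1-R_{ti})]=k/6.\qquad\blacksquare$$

Table 2. Variance of the burden on the round-robin programme

| Method | $\operatorname{Var}B_i$ |
|---|---|
| Independent selection | $k/4$ |
| Any PRN method in the above class | at least $k/6$ |
| Selection Algorithm 2 | bounded independently of k |
| Selection Algorithm 1, chain rule, depth 1 | at most 3/4 |
| Any integration | at least 1/4 |

The bound 3/4 holds because depth 1 involves no initial rounding here. The last line holds because $\mu_i=k/2$ is half an odd integer. On this programme, the PRN methods remove at most one third of the variance of independent selection, while the chain rule leaves a variance below 1.

Some questions remain open. The best constant in the bound on $|B_i-\mu_i|$ lies between 2 and 3. We do not know whether conditional Poisson designs admit a sure constant bound. We have not optimized the constants in Theorem 3, nor combined negative co-ordination with a prescribed partial overlap between the waves of a panel.

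## APPENDIX

The first lemma is a domination result of the kind introduced by Liggett, Schonmann and Stacey (1997). Its proof uses an induction familiar from the Lovász local lemma.

**Lemma A.1:** Let $(\omega_a)_{a\in V}$ be finitely many independent random variables. Let $A_1,\dots,A_r$ be events of probability at most $2^{-10}$, each depending on two of the variables. Suppose that each variable is involved in at most 64 events, of which at most two can occur together. Then, from ω and auxiliary randomness, one can construct independent fair bits $Z_j\ge\mathbf 1_{A_j}$.

**Proof:** Let $W_j$ be the maximum of $\mathbf 1_{A_j}$ and a fresh Bernoulli(1/4) variable. Fix j, and fix values of $W_1,\dots,W_{j-1}$ that have positive probability. By Bayes' formula, the conditional density of ω is proportional to $\prod_{l<j}f_l$. Here $f_l=1$ off $A_l$, while on $A_l$ we have $f_l=4$ if $W_l=1$ and $f_l=0$ if $W_l=0$.

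For $S\subseteq V$, let $G(S)$ be the product of those $f_l$, $l<j$, whose two variables lie in S. Put $z(S)=EG(S)$. We show by induction on $|S|$ that

$$z(S)\ge z(S\setminus\{a\})/2\quad\text{for } a\in S.\tag{3}$$

Let l range over the indices below j of the events that involve a and some other variable $a_l\in S$. Then

$$G(S)\ge G(S\setminus\{a\})\Big(1-\sum_l\mathbf 1_{A_l}\Big).$$

On $A_l$, at most one other event involving $a_l$ occurs, so $G(S\setminus\{a\})\le4G(S\setminus\{a,a_l\})$. The last product is independent of $A_l$. By induction, its mean is at most $2z(S\setminus\{a\})$. Hence

$$z(S)\ge z(S\setminus\{a\})\,(1-64\cdot2^{-10}\cdot4\cdot2),$$

which is (3).

Let $A_j$ involve the variables a and b. On $A_j$ we likewise have $G(V)\le16\,G(V\setminus\{a,b\})$. Applying (3) twice gives

$$P(A_j\mid W_1,\dots,W_{j-1})\le2^{-10}\cdot16\cdot4=1/16.$$

Thus $q_j=P(W_j=1\mid W_1,\dots,W_{j-1})\le1/4+1/16<1/2$.

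Put $Z_j=1$ if $W_j=1$. Otherwise put $Z_j=1$ with probability $(1/2-q_j)/(1-q_j)$, using fresh randomness. Given all the earlier W's and Z's, $Z_j$ equals 1 with probability 1/2. ■

**Proof of Lemma 2**

*A cutoff function.* We use a classical construction by infinite convolution. Let $a_j=\alpha j^{-1/\beta}$, with α chosen so that $\sum_{j\ge1}a_j=\pi/8$. Let Z be a sum of independent variables uniform on $[-a_j,a_j]$, and put $\chi(\theta)=P(|\theta-Z|\le3\pi/4)$. This continuous function equals 1 for $|\theta|\le5\pi/8$ and 0 for $|\theta|\ge7\pi/8$. Its transform is

$$g(y)=\frac1{2\pi}\int\chi(\theta)e^{i\theta y}d\theta=\frac{\sin(3\pi y/4)}{\pi y}\prod_j\frac{\sin a_jy}{a_jy}.$$

The first $\lfloor(\alpha|y|/2)^\beta\rfloor$ factors of the product have modulus at most 1/2. Hence $|g(y)|\le2e^{-c_0|y|^\beta}$ for some $c_0>0$. The Fourier series of χ gives

$$\sum_{b\in\mathbb Z}g(b)e^{-ib\theta}=\chi(\theta),\qquad|\theta|\le\pi.\tag{4}$$

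For integers b, define $H(b)=\sum_{a\le b}(-1)^{b-a}g(a)$. Then $H(b)+H(b-1)=g(b)$. By (4) at $\theta=\pi$, the full alternating sum vanishes, so

$$|H(b)|\le\sum_{|a|\ge|b|}|g(a)|\le Ce^{-c_0|b|^\beta/2}.$$

By (4) at $\theta=0$, $\sum_bH(b)=1/2$. Using dominated convergence, choose $0<\delta<c_0/4$ so that

$$\sum_b|H(b)|\big(e^{2\delta|b|^\beta}-1\big)\le1/2.\tag{5}$$

*The density.* Let φ be the convolution of the probability densities proportional to $g(y/8)^2$ and to $e^{-\delta|y|^\beta}$. It is positive, even and continuous, and its Fourier transform is supported in $[-\pi/4,\pi/4]$. Subadditivity of $|y|^\beta$ gives

$$e^{-\delta|u|^\beta}\le\varphi(y+u)/\varphi(y)\le e^{\delta|u|^\beta}.\tag{6}$$

It also gives $\varphi(y)\le Ce^{-\delta|y|^\beta}$, since $\int g(u/8)^2e^{\delta|u|^\beta}du<\infty$.

*The function $F_v$.* Put $F_v(y)=\sum_bH(b)\Phi(y-bv)$. By (5) and (6),

$$F_v(y)/\Phi(y)\ge\tfrac12-\sum_b|H(b)|\big(e^{2\delta|b|^\beta}-1\big)\ge0.$$

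Moreover, $F_v(y)+F_v(y-v)=\sum_bg(b)\Phi(y-bv)$. Write Φ as an inverse Fourier integral over $\theta\in[-\pi/4,\pi/4]^2$. There $|\theta\cdot v|\le\pi/2$, so by (4) the last sum multiplies the integrand by $\chi(\theta\cdot v)=1$. This proves (2). ■

## REFERENCES

Aden-Ali, I. (2026), "Optimal online discrepancy minimization in linear time," arXiv:2607.04388.

Ajtai, M., Aspnes, J., Naor, M., Rabani, Y., Schulman, L.J., and Waarts, O. (1998), "Fairness in scheduling," *Journal of Algorithms*, 29, 306-357.

Boonstra, H.J., and Smeets, M. (2026), "A widely applicable sampling method for spreading the survey burden in business surveys," Discussion paper, Statistics Netherlands.

Brewer, K.R.W., Early, L.J., and Joyce, S.F. (1972), "Selecting several samples from a single population," *Australian Journal of Statistics*, 14, 231-239.

Chekuri, C., Vondrák, J., and Zenklusen, R. (2010), "Dependent randomized rounding via exchange properties of combinatorial structures," *Proceedings of FOCS 2010*, 575-584.

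Cox, L.H. (1987), "A constructive procedure for unbiased controlled rounding," *Journal of the American Statistical Association*, 82, 520-524.

Doerr, B., Friedrich, T., Klein, C., and Osbild, R. (2006), "Unbiased matrix rounding," arXiv:cs/0604068.

Ercan, E. (2026), "Vector balancing in convex order," arXiv:2609.38228.

Graham, R.L., and Kleitman, D.J. (1973), "Increasing paths in edge ordered graphs," *Periodica Mathematica Hungarica*, 3, 141-148.

Guggemos, F., and Sautory, O. (2012), "Sampling coordination of business surveys conducted by Insee," *Proceedings of the Fourth International Conference on Establishment Surveys*.

Lei, Y. (2026), "Online carpooling against an oblivious adversary," arXiv:2611.00388.

Liggett, T.M., Schonmann, R.H., and Stacey, A.M. (1997), "Domination by product measures," *Annals of Probability*, 25, 71-95.

Liu, Y.P., Sah, A., and Sawhney, M. (2022), "A Gaussian fixed point random walk," *Proceedings of ITCS 2022*.

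Lovász, L., Spencer, J., and Vesztergombi, K. (1986), "Discrepancy of set-systems and matrices," *European Journal of Combinatorics*, 7, 151-160.

Mach, L., Reiss, P.T., and Şchiopu-Kratina, I. (2005), "The use of the transportation problem in co-ordinating the selection of samples for business surveys," Working paper HSMD-2005-006E, Statistics Canada.

Nedyalkova, D., Pea, J., and Tillé, Y. (2008), "Sampling procedures for coordinating stratified samples: methods based on microstrata," *International Statistical Review*, 76, 368-386.

Nedyalkova, D., Qualité, L., and Tillé, Y. (2009), "General framework for the rotation of units in repeated survey sampling," *Statistica Neerlandica*, 63, 269-293.

Rivière, P. (2001), "Coordinating samples using the microstrata methodology," *Proceedings of Statistics Canada Symposium 2001*.
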